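\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\mbr}{{\mathbb R}}
\newcommand{\ovs}{\overline{\sigma}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[The Gaussian Limit for Spherical Means]{A Short Proof of the Gaussian Limit for Spherical Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of a theorem of Peterson and Sengupta: for a function of finitely many coordinates, the means over the slices of the spheres $S^{N-1}(\sqrt N)$ by a closed affine subspace of finite codimension in $l^2$ converge to a Gaussian integral. The proof covers the abstract Wiener space version, needs no nondegeneracy assumption, and applies to every such Borel function whose Gaussian integral exists.
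\end{abstract}

\maketitle

\section{Introduction}

A Radon transform records the integrals of a function over affine subspaces. An infinite-dimensional affine subspace $L$ carries no Lebesgue measure, and the Gaussian Radon transform \cite{HS} uses a Gaussian measure in its place. A more geometric substitute is to cut $L$ with an origin-centered sphere of radius $\sqrt N$ in an $N$-dimensional subspace, and to average over the resulting slice. Peterson and Sengupta \cite{PS} showed that, for $L$ of finite codimension, the second procedure recovers the first as $N\to\infty$. Our goal is a short proof of their theorem.

\subsection{Summary of results}
Let $L$ be a closed affine subspace of $l^2$ of finite codimension. Let $p$ be its point nearest to $0$, and $P_K$ the orthogonal projection onto $K=L-p$. Let $\mu$ be the probability measure on the space $\mbr^\infty$ of real sequences with
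\begin{equation}\label{E:mu}
\int_{\mbr^\infty}e^{i\la t,x\ra}\,d\mu(x)=\exp\Bigl(i\la t,p\ra-\tfrac12\norm{P_Kt}^2\Bigr)
\end{equation}
for all finitely supported $t$. View $\mbr^N$ as a subspace of $l^2$, and write $\ovs$ for normalized surface measure. We prove that
\begin{equation}\label{E:main}
\lim_{N\to\infty}\int_{L\cap S^{N-1}(\sqrt N)}f(x_1,\ldots,x_k)\,d\ovs(x)=\int_{\mbr^\infty}f(x_1,\ldots,x_k)\,d\mu(x)
\end{equation}
for every Borel function $f$ on $\mbr^k$ for which the right side exists. Theorem 2.1 of \cite{PS} is the case where $f$ is bounded and $L$ projects onto all of $\mbr^k$. The abstract Wiener space formulation \cite[Theorem 5.1]{PS} is our Theorem \ref{T:AWS}.

The idea is to treat the variables of $f$ and the equations of $L$ together. Let $W=\mbr^k+K^\perp$, a finite-dimensional space. Both the value of $f$ at a point $z$ and the condition $z\in L$ depend only on the projection of $z$ onto $W$. For $x\in W$ and large $N$, let $T_Nx$ be the shortest vector in $\mbr^N$ with projection $x$. The two sides of \eqref{E:main} then become averages over one fixed affine space $L\cap W$, with the weights
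\[
\Bigl(1-\frac{\norm{T_Nx}^2}{N}\Bigr)_+^{(N-\dim W-2)/2}
\qquad\text{and}\qquad e^{-\norm{x}^2/2}.
\]
We have $T_Nx\to x$, and $\norm{T_Nx}\geq\norm{x}$ because projections do not increase length. Dominated convergence finishes the proof.

\subsection{Related literature}
Sengupta \cite{Sen} treated hyperplanes. The proof for finite codimension in \cite{PS} develops three disintegration theorems. It then finds separately the limits of a ratio of gamma functions, of the centers of the slices, and of the covariance operators and their determinants. A truncation argument passes from Lebesgue integrable functions to bounded ones. We follow \cite{PS} in taking the limit of a projected density, but none of these steps is needed. Nor do we use the classical limit theorem for full spheres, which is the case $L=l^2$ of \eqref{E:main}. See Diaconis and Freedman \cite{DF} for that theorem, its history, and the classical density of a projected sphere.

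The work closest to ours is the sequel \cite{PS2}. Building on \cite{PS}, it extends \eqref{E:main} to functions in Gaussian $L^q$, $q>1$, when $L$ projects onto $\mbr^k$. The scalar inequality in our \eqref{E:dom} appears there as (2.22), and a comparison of shortest vectors as Lemma 2.4. In \cite{PS2} lengths are measured from the moving center of the slice, and the resulting shift is absorbed by H\"older's inequality. We measure them from the origin, so there is no shift, and $q=1$ is included. (The example offered in \cite{PS2} for the necessity of $q>1$ concerns translates of a fixed Gaussian measure rather than slices.)

Using nonstandard analysis, Alam obtained the $L^q$ result, $q>1$, for full spheres \cite{Al1}, and removed the surjectivity assumption for bounded continuous $f$ \cite{Al2}. For finitely supported normal vectors, \cite[Proposition 2.6]{Al2} already enlarges $\mbr^k$ so as to contain the normals. Our formula for $T_N$ is the usual least-norm formula, which \cite[Proposition 4.1]{PS} applies to the equations of $L$ alone. Differentiating an integral over a ball to obtain an integral over a sphere is also a standard device. The contribution here is the arrangement that reduces the whole theorem to the two properties of $T_N$ noted above.

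\section{The Gaussian Limit for Slices of Spheres}\label{S:statement}

Let $H$ be an infinite-dimensional real separable Hilbert space. We write $P_M$ for the orthogonal projection onto a closed subspace $M$. Let $Z_1\subset Z_2\subset\cdots$ be finite-dimensional subspaces whose union is dense in $H$, so that
\[
d_N=\dim Z_N\to\infty .
\]
Let $L$ be a closed affine subspace of $H$ of finite codimension, $p$ its point nearest to $0$, and $K=L-p$. Thus $K^\perp$ is finite-dimensional and contains $p$. Put
\[
L_N=L\cap Z_N,\qquad S_N=\{z\in L_N:\norm{z}^2=d_N\}.
\]
We shall see that $S_N$ is a sphere of positive radius in $L_N$ for large $N$. Surface measure on a sphere is denoted by $\sigma$, and its normalization to total mass $1$ by $\ovs$.

Fix a finite-dimensional subspace $V\subset H$. Let $\gamma$ be the Gaussian measure on $V$, possibly degenerate, determined by
\begin{equation}\label{E:gamma}
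\int_V e^{i\la t,v\ra}\,d\gamma(v)=\exp\Bigl(i\la t,p\ra-\tfrac12\norm{P_Kt}^2\Bigr)\qquad(t\in V).
\end{equation}
We say that the integral of a real function $f$ \emph{exists} if its positive part or its negative part is integrable.

\begin{theorem}\label{T:main}
In this setting, let $f:V\to\mbr$ be a Borel function whose integral with respect to $\gamma$ exists. Then the integral on the left below exists for large $N$, and
\begin{equation}\label{E:lim}
\lim_{N\to\infty}\int_{S_N}f(P_Vz)\,d\ovs(z)=\int_Vf\,d\gamma .
\end{equation}
\end{theorem}

Complex-valued integrable functions are covered by taking real and imaginary parts.

Formula \eqref{E:main} is the case $H=l^2$, $Z_N=\mbr^N$, $V=\mbr^k$. Indeed, taking $t\in\mbr^k$ in \eqref{E:mu} shows that $(x_1,\ldots,x_k)$ has distribution $\gamma$ under $\mu$.

\section{Disintegration of a Slice}

\subsection{Coordinates}
Put
\[
W=V+K^\perp,\qquad w=\dim W,\qquad \pi=P_W,\qquad X=L\cap W .
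\]
The affine space $X$ is finite-dimensional and contains $p$. We write $dx$ for Lebesgue measure on $X$ (the unit mass, if $X$ is a point). Since $z-\pi z\in W^\perp\subset K$ for every $z\in H$,
\begin{equation}\label{E:member}
z\in L\quad\Longleftrightarrow\quad\pi z\in X .
\end{equation}
Let $F_N=Z_N\cap W^\perp$ be the kernel of $\pi|Z_N$. The few lines proving the next lemma are in Section \ref{S:lin}.

\begin{lemma}\label{L:lift}
For large $N$ there are linear maps $T_N:W\to Z_N$ such that, for every $x\in W$,
\[
\pi T_Nx=x,\qquad T_Nx\perp F_N,\qquad\lim_{N\to\infty}T_Nx=x .
\]
\end{lemma}

In particular $\pi$ maps $Z_N$ onto $W$, so $\dim F_N=d_N-w$. By \eqref{E:member}, the map
\begin{equation}\label{E:coord}
X\times F_N\to L_N:(x,y)\mapsto z=T_Nx+y
\end{equation}
is an affine bijection. In these coordinates
\begin{equation}\label{E:pyth}
\pi z=x,\qquad\norm{z}^2=\norm{T_Nx}^2+\norm{y}^2 .
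\end{equation}

Let $c_N$ be the point of $L_N$ nearest to $0$. Since $\norm{c_N}\leq\norm{T_Np}\to\norm{p}$, we may assume from now on that
\[
d_N>\norm{c_N}^2\qquad\text{and}\qquad d_N>w+2 .
\]
Then $S_N$ is the sphere in $L_N$ with center $c_N$ and radius $(d_N-\norm{c_N}^2)^{1/2}$.

\subsection{The projected measure}
With the notation $u_+=\max(u,0)$, define
\[
\rho_N(x)=\Bigl(1-\frac{\norm{T_Nx}^2}{d_N}\Bigr)_+^{(d_N-w-2)/2}\qquad(x\in X).
\]

\begin{prop}\label{P:density}
For every Borel function $g\geq0$ on $X$,
\begin{equation}\label{E:ratio}
\int_{S_N}g(\pi z)\,d\ovs(z)=\frac{\int_Xg\,\rho_N\,dx}{\int_X\rho_N\,dx}.
\end{equation}
\end{prop}

\begin{proof}
Fix $N$, put $j=d_N-w>2$, and first let $g$ be continuous with compact support. For $s>\norm{c_N}^2$, the set $\{z\in L_N:\norm{z}^2\leq s\}$ is the ball in $L_N$ with center $c_N$ and radius $r(s)=(s-\norm{c_N}^2)^{1/2}$. We integrate $g\circ\pi$ over this ball in polar coordinates, and again in the coordinates \eqref{E:coord}. By \eqref{E:pyth}, the fiber over $x$ is a $j$-dimensional ball of squared radius $s-\norm{T_Nx}^2$, or is empty. Hence, by Fubini's theorem,
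\[
\int_0^{r(s)}\Bigl[\int_{\{z\in L_N:\,\norm{z-c_N}=r\}}g(\pi z)\,d\sigma(z)\Bigr]dr
=C\int_Xg(x)\bigl(s-\norm{T_Nx}^2\bigr)_+^{j/2}\,dx .
\]
Here $C>0$ is the constant Jacobian of \eqref{E:coord} times the volume of the unit ball of $F_N$. The bracket is continuous in $r$, and $u\mapsto u_+^{j/2}$ is continuously differentiable. We may therefore differentiate both sides at $s=d_N$. Since $r'(d_N)>0$, this gives
\[
\int_{S_N}g(\pi z)\,d\sigma(z)=C'\int_Xg\,\rho_N\,dx ,
\]
with $C'>0$ independent of $g$. Locally finite Borel measures on $X$ are determined by the integrals of continuous functions of compact support, so this identity holds for all Borel $g\geq0$. Dividing by the case $g=1$ gives \eqref{E:ratio}.
\end{proof}

\section{Limit of the Spherical Means}

\subsection{The large-$N$ limit of the density}
Let $\rho(x)=e^{-\norm{x}^2/2}$ for $x\in X$. Since $T_Nx\to x$ and $d_N\to\infty$, we have $\rho_N\to\rho$ pointwise.

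To dominate $\rho_N$, put $u=\norm{T_Nx}^2$ and note that $u\geq\norm{\pi T_Nx}^2=\norm{x}^2$. If $u<d_N$, the inequality $1-a\leq e^{-a}$ gives
\begin{equation}\label{E:dom}
\rho_N(x)\leq\exp\Bigl(-\frac u2+\frac{w+2}{2}\cdot\frac{u}{d_N}\Bigr)\leq e^{(w+2)/2}e^{-u/2}\leq e^{(w+2)/2}\rho(x).
\end{equation}
If $u\geq d_N$ then $\rho_N(x)=0$. Thus $\rho_N\leq e^{(w+2)/2}\rho$ everywhere on $X$.

\subsection{The limiting measure}\label{ss:limit}
Let $\nu$ be the probability measure on $X$ with density proportional to $\rho$. We check that its image under $P_V$ is $\gamma$.

Put $E=K\cap W$. Since $p\in K^\perp\subset W$, we have $X=p+E$ with $p\perp E$. So $\nu$ is the translate by $p$ of the standard Gaussian measure on $E$. Also $W=K^\perp\oplus E$, whence $P_Et=P_Kt$ for $t\in W$. Therefore, for $t\in V$,
\[
\int_Xe^{i\la t,P_Vx\ra}\,d\nu(x)=\int_Xe^{i\la t,x\ra}\,d\nu(x)=\exp\Bigl(i\la t,p\ra-\tfrac12\norm{P_Kt}^2\Bigr),
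\]
in agreement with \eqref{E:gamma}.

\subsection{Proof of Theorem \ref{T:main}}
Suppose first that $f\geq0$, and let $g=f\circ P_V$ on $X$. As $P_V=P_V\pi$, Proposition \ref{P:density} and Subsection \ref{ss:limit} give
\[
\int_{S_N}f(P_Vz)\,d\ovs(z)=\frac{\int_Xg\,\rho_N\,dx}{\int_X\rho_N\,dx},
\qquad
\int_Vf\,d\gamma=\frac{\int_Xg\,\rho\,dx}{\int_X\rho\,dx}.
\]
If $\int_Xg\rho\,dx<\infty$, then by \eqref{E:dom} dominated convergence applies to both numerator and denominator, and \eqref{E:lim} follows. If $\int_Xg\rho\,dx=\infty$, the denominators still converge and the numerators tend to $\infty$ by Fatou's lemma. For general $f$, apply this to its positive and negative parts, at least one of which has a finite limit. \qed

\section{Abstract Wiener Spaces}

Let $H$, $L$, $V$ and $Z_N$ be as in Section \ref{S:statement}, and let $B$ be the completion of $H$ in a measurable norm in the sense of Gross \cite{Gr}. We recall the objects that define the Gaussian Radon transform (see \cite{HS} and \cite[Section 5]{PS}). There are a Borel probability measure $\mu_L$ on $B$ and a linear map $I_L:H\to L^2(B,\mu_L)$ such that
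\begin{equation}\label{E:IL}
\int_Be^{iI_L(h)}\,d\mu_L=\exp\Bigl(i\la h,p\ra-\tfrac12\norm{P_Kh}^2\Bigr)\qquad(h\in H).
\end{equation}
Choose an orthonormal basis $h_1,\ldots,h_k$ of $V$ and put $P^B_V=\sum_{r=1}^kI_L(h_r)h_r$. A Borel function $f$ on $V$ extends to $B$ as $f_B=f\circ P^B_V$. The Gaussian Radon transform of $f_B$ at $L$ is
\[
Gf_B(L)=\int_Bf_B\,d\mu_L .
\]

\begin{theorem}\label{T:AWS}
For every Borel function $f$ on $V$ for which $Gf_B(L)$ exists,
\[
\lim_{N\to\infty}\int_{S_N}f(P_Vz)\,d\ovs(z)=Gf_B(L).
\]
\end{theorem}

\begin{proof}
For $t\in V$, linearity of $I_L$ gives $\la t,P^B_V\ra=I_L(t)$ almost everywhere. Comparing \eqref{E:IL} with \eqref{E:gamma}, we see that $P^B_V$ has distribution $\gamma$ under $\mu_L$. Hence $Gf_B(L)=\int_Vf\,d\gamma$, and Theorem \ref{T:main} applies.
\end{proof}

This contains \cite[Theorem 5.1]{PS}, which assumes in addition that $V\subset Z_1$ and $P_V(L)=V$.

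\section{Linear Algebra}\label{S:lin}

\begin{proof}[Proof of Lemma \ref{L:lift}]
For each $z\in H$, the distance $\norm{z-P_{Z_N}z}$ from $z$ to $Z_N$ tends to $0$. So the operators $A_N=\pi P_{Z_N}|W$ on the finite-dimensional space $W$ converge to the identity. They are therefore invertible for large $N$, and $A_N^{-1}\to I$. Set
\[
T_N=P_{Z_N}A_N^{-1}.
\]
Let $x\in W$. Then $\pi T_Nx=A_NA_N^{-1}x=x$. For $y\in F_N=Z_N\cap W^\perp$ we have $\la T_Nx,y\ra=\la A_N^{-1}x,y\ra=0$. Finally,
\[
\norm{T_Nx-x}\leq\norm{A_N^{-1}x-x}+\norm{P_{Z_N}x-x}\to0 .\qedhere
\]
\end{proof}

\begin{thebibliography}{9}

\bibitem{Al1} I. Alam, \emph{Limiting probability measures}, arXiv:1901.10507.

\bibitem{Al2} I. Alam, \emph{Limiting spherical integrals of bounded continuous functions}, arXiv:1909.11075.

\bibitem{DF} P. Diaconis and D. Freedman, \emph{A dozen de Finetti-style results in search of a theory}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{23} (1987), no.~S2, 397--423.

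\bibitem{Gr} L. Gross, \emph{Abstract Wiener spaces}, Proc. Fifth Berkeley Sympos. Math. Statist. and Probability, Vol.~II, Part~1, Univ. California Press, 1967, 31--42.

\bibitem{HS} I. Holmes and A. N. Sengupta, \emph{A Gaussian Radon transform for Banach spaces}, J. Funct. Anal. \textbf{263} (2012), 3689--3706.

\bibitem{PS} A. Peterson and A. N. Sengupta, \emph{The Gaussian limit for high-dimensional spherical means}, J. Funct. Anal. \textbf{276} (2019); arXiv:1903.07555.

\bibitem{PS2} A. Peterson and A. N. Sengupta, \emph{Limiting means for spherical slices}, arXiv:1903.07693.

\bibitem{Sen} A. N. Sengupta, \emph{The Gaussian Radon transform as a limit of spherical transforms}, J. Funct. Anal. \textbf{271} (2016), 3242--3268.

\end{thebibliography}

\end{document}
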